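\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}

\title{A Short Proof of the Convergence Rates of Inertial Splitting\\ for Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnstone and Moulin obtained finite, linear and sublinear convergence rates for multi-step inertial forward-backward splitting from the Kurdyka--\L ojasiewicz (KL) inequality for a Lyapunov function. We give a short proof that starts from the definition of the algorithm. It applies the KL inequality to the objective itself and follows one scalar, a tail sum of squared step lengths. This scalar obeys an explicit one-step recursion, whatever the memory of the method. Convergence of the iterates, their rates and the rates of the function values all follow from that recursion. We also show that the finite convergence statement needs a convention on the parameters which the original proof uses tacitly.
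\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{prb}
\min_{x\in\re^n}\ \Phi(x)=f(x)+g(x),
\end{equation}
in which $f$ has a Lipschitz gradient, $g$ is lower semicontinuous (l.s.c.) and $\Phi$ is semialgebraic. Neither term need be convex. Least squares with an $\ell_0$, $\ell_1$ or SCAD penalty is a typical instance.

\emph{Inertial} methods for (\ref{prb}), which descend from Polyak's heavy ball \cite{polyak}, add a combination of recent steps to each update. Liang, Fadili and Peyr\'e \cite{LFP} introduced a family with a memory of $s$ steps and proved that its bounded sequences converge. Johnstone and Moulin \cite{JM} then showed that this family has the rates that the KL inequality gives for descent methods \cite{AB,FGP}.

The obstacle is that $\Phi$ need not decrease along an inertial sequence. The usual remedy is to pass to a Lyapunov function $\Psi$ of several consecutive iterates. The proof in \cite{JM} imports from \cite{LFP} a descent inequality for $\Psi$, a bound on its subgradients, and the convergence of the iterates. It arrives at the delayed, implicit recursion
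\[
r_{k-s}-r_k\ge Cr_k^{2-2\theta}
\]
for the gap $r_k$ in $\Psi$, and solves it by separating the steps of slow and fast decrease. A further multi-step summation gives the rates of the iterates. An induction extending \cite{LP} relates the exponent $\theta$ of $\Psi$ to that of $\Phi$.

Later treatments of the case $s=1$ also work with an auxiliary function on a product space \cite{ochs,laszlo}, and \cite{laszlo} uses the same implicit recursion. Some frameworks for nonmonotone methods do apply the KL inequality to the objective. They assume smoothness \cite{QMLM} or a max-type descent condition \cite{QP,LMS}, neither of which is a hypothesis here.

{\bf Contributions:} We reprove the main theorem of \cite{JM}, its Theorem 2, including the convergence statement that it takes from \cite{LFP}. Let $w_k^2$ be the sum of the squared steps in a window around iteration $k$, and let $E_k=\sum_{j\ge k}w_j^2$. For a KL exponent $\tau\le1/2$ of $\Phi$ and large $k$ we show that
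\[
|\Phi(x_k)-\Phi(x^*)|=O(E_k),\qquad \|x_k-x^*\|=O(E_k^\tau),\qquad E_{k+1}\le E_k-CE_k^{2-2\tau}.
\]
The recursion has no delay, and its right side involves only $E_k$, so a single integral solves it. The proof needs no estimate for $\Psi$ along the iterates, no multi-step summation lemma, no distinction between slow and fast steps, and no transfer of the exponent from $\Phi$ to $\Psi$. It bounds the function values from both sides, and gives the rates of the iterates \cite[Thm.~4]{JM} in one more line.

Several ingredients are borrowed. The descent estimate and the subgradient in Lemma \ref{lemStep} are those of \cite[Lemmas A.3, A.4]{LFP}, and we prove them again. Controlling a trajectory by the tail integral of its squared speed is an established device for evolution equations, associated with Zelenyak \cite{zel} and with Feireisl and Simondon \cite{FS}; see also \cite[Lemmas 1.2.4, 1.2.5]{HJ}. The concavity and trapping argument is \L ojasiewicz's, in the discrete form familiar from \cite{ABS}. Comparison with an integral is used in \cite{AB,FGP}. What we add is the use of the windowed tail $E_k$, which absorbs the inertia and lets these arguments run in their one-step form.

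{\bf Notation:} We write $\Delta_k\triangleq\|x_k-x_{k-1}\|$, and $d(0,S)\triangleq\inf_{v\in S}\|v\|$ with $d(0,\emptyset)=+\infty$. A sequence converges \emph{linearly} if its distance to its limit is $O(q^k)$ for some $q\in(0,1)$.

\section{Mathematical Background}
Let $F$ be proper and l.s.c., and let $F(x)$ be finite. A vector $v$ is a \emph{Fr\'echet subgradient} at $x$ if $F(u)\ge F(x)+\langle v,u-x\rangle-o(\|u-x\|)$ as $u\to x$. The \emph{limiting subdifferential} $\partial F(x)$ consists of the limits of Fr\'echet subgradients at points $u_j\to x$ with $F(u_j)\to F(x)$. The point $x$ is \emph{critical} if $0\in\partial F(x)$. The set of minimizers of $g(\cdot)+\frac1{2\gamma}\|\cdot-y\|^2$ is denoted by $\prox_{\gamma g}(y)$.

\begin{definition}
A number $\theta\in(0,1]$ is a \emph{KL exponent} of $F$ at $\bar x$ if there are $c>0$ and $\eta\in(0,1]$ such that
\begin{equation}\label{KL}
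(F(x)-F(\bar x))^{1-\theta}\le c\,d(0,\partial F(x))
\end{equation}
whenever $\|x-\bar x\|<\eta$ and $0<F(x)-F(\bar x)<\eta$.
\end{definition}

This is the convention of \cite{JM}, where the desingularizing function is $\frac c\theta t^\theta$. Since $\eta\le1$, every positive number smaller than a KL exponent is again a KL exponent. A proper l.s.c.\ semialgebraic function has a KL exponent at each point where its subdifferential is nonempty \cite[Sec.~4.3]{ABRS}. The existence of an exponent is also an explicit hypothesis in \cite{JM}, and it is our only use of semialgebraicity.

{\bf Assumption 1.} The function $g:\re^n\to\re\cup\{+\infty\}$ is proper and l.s.c., $f:\re^n\to\re$ is differentiable with $L$-Lipschitz gradient, and $\Phi=f+g$ is semialgebraic and bounded below.

This assumption is in force throughout. The Lipschitz condition gives the standard bound
\begin{equation}\label{taylor}
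|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\tfrac L2\|u-x\|^2 .
\end{equation}

\section{The Family of Inertial Algorithms}
Fix an integer $s\ge1$, let $I=\{0,\dots,s-1\}$, and fix $0<\underline\gamma\le\overline\gamma<1/L$. Multi-step inertial forward-backward splitting (MiFB) \cite{LFP} starts from $x_{-s}=\dots=x_0$. For $k\ge0$ it takes $\gamma_k\in[\underline\gamma,\overline\gamma]$ and $a_{k,i},b_{k,i}\in(-1,1]$, and computes
\begin{align*}
y_{a,k}&=x_k+\sum_{i\in I}a_{k,i}(x_{k-i}-x_{k-i-1}),\\
y_{b,k}&=x_k+\sum_{i\in I}b_{k,i}(x_{k-i}-x_{k-i-1}),\\
x_{k+1}&\in\prox_{\gamma_kg}\bigl(y_{a,k}-\gamma_k\nabla f(y_{b,k})\bigr).
\end{align*}
The choice $s=1$, $b_{k,0}=0$ gives the updates of iPiano \cite{ipiano} and, when $g=0$, of the heavy ball.

The condition on the parameters is that of \cite{LFP,JM}. For fixed $\mu,\nu>0$ put
\begin{gather*}
\beta_k\triangleq\frac{1-\gamma_kL-\mu-\nu\gamma_k}{2\gamma_k},\qquad
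\alpha_{k,i}\triangleq\frac{sa_{k,i}^2}{2\gamma_k\mu}+\frac{sb_{k,i}^2L^2}{2\nu},\\
\underline\beta\triangleq\liminf_k\beta_k,\qquad
\overline\alpha_i\triangleq\limsup_k\alpha_{k,i},\qquad
\delta\triangleq\underline\beta-\sum_{i\in I}\overline\alpha_i .
\end{gather*}
The requirement is $\delta>0$. The rates in \cite{JM} are stated in terms of the Lyapunov function
\begin{equation}\label{lyap}
\Psi(u_0,\dots,u_s)\triangleq\Phi(u_0)+\sum_{i\in I}c_i\|u_i-u_{i+1}\|^2,\qquad c_i\triangleq\sum_{j=i}^{s-1}\overline\alpha_j .
\end{equation}

One convention must be made explicit. The descent of $\Psi$, quoted as \cite[Thm.~1(i)]{JM}, rests on the proof of \cite[Lemma A.4]{LFP}, which treats $\underline\beta$ and $\overline\alpha_i$ as bounds valid for every $k$. In particular it uses
\begin{equation}\label{conv}
\alpha_{k,i}\le\overline\alpha_i\quad\text{for all $i\in I$ and all large $k$.}
\end{equation}
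This holds for constant parameters, and it always holds if $\limsup$ is read as $\sup$. We use (\ref{conv}) only for finite convergence, which is false without it (Section \ref{secEx}).

\section{Convergence Rate Analysis}
For $k\ge1$ define the window $w_k\ge0$ and the tail $E_k$ by
\[
w_k^2\triangleq\sum_{j=k-s}^{k+1}\Delta_j^2,\qquad E_k\triangleq\sum_{j\ge k}w_j^2 .
\]
We first record what a single proximal step gives.

\begin{lemma}\label{lemStep}
Let $\sigma\triangleq2\sqrt{s+1}/\underline\gamma$. For every $k\ge1$ the value $\Phi(x_k)$ is finite, and
\begin{equation}\label{desc}
\Phi(x_{k+1})+\beta_k\Delta_{k+1}^2\le\Phi(x_k)+\sum_{i\in I}\alpha_{k,i}\Delta_{k-i}^2 .
\end{equation}
Moreover there is a vector $v_k$ with $\|v_k\|\le\sigma w_k$ such that
\begin{equation}\label{sub}
\Phi(x_k)-\Phi(u)\le\langle v_k,x_k-u\rangle+\|x_k-u\|^2/\underline\gamma\qquad\text{for all }u\in\re^n.
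\end{equation}
In particular $v_k$ is a Fr\'echet subgradient of $\Phi$ at $x_k$.
\end{lemma}

\begin{proof}
For $k\ge0$ write $\gamma=\gamma_k$, $h=x_{k+1}-x_k$ and $\xi=(y_{a,k}-x_k)/\gamma+\nabla f(x_k)-\nabla f(y_{b,k})$. Then
\begin{equation}\label{xi}
\|\xi\|\le\sum_{i\in I}\bigl(|a_{k,i}|/\gamma+L|b_{k,i}|\bigr)\Delta_{k-i},
\end{equation}
and $x_{k+1}\in\prox_{\gamma g}(x_k-\gamma\nabla f(x_k)+\gamma\xi)$. So $g(x_{k+1})$ is finite, and expanding the square in the definition of $\prox$ gives, for all $u$,
\begin{equation}\label{prox}
g(u)\ge g(x_{k+1})+\langle\xi-\nabla f(x_k)-h/\gamma,\,u-x_{k+1}\rangle-\tfrac1{2\gamma}\|u-x_{k+1}\|^2 .
\end{equation}
Take $u=x_k$ and add $f(x_k)\ge f(x_{k+1})-\langle\nabla f(x_k),h\rangle-\frac L2\|h\|^2$. This gives the first inequality in
\[
\Phi(x_{k+1})-\Phi(x_k)+\frac{1-\gamma L}{2\gamma}\Delta_{k+1}^2
\le\|\xi\|\Delta_{k+1}
\le\Bigl(\frac\mu{2\gamma}+\frac\nu2\Bigr)\Delta_{k+1}^2+\sum_{i\in I}\alpha_{k,i}\Delta_{k-i}^2 .
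\]
The second follows from (\ref{xi}) and $p\Delta_{k+1}\le\frac\epsilon2\Delta_{k+1}^2+\frac{p^2}{2\epsilon}$, with $\epsilon=\mu/(s\gamma)$ for the terms in $a$ and $\epsilon=\nu/s$ for the terms in $b$. This proves (\ref{desc}).

Next add to (\ref{prox}) the lower bound on $f(u)$ given by (\ref{taylor}) at $x=x_{k+1}$. As $L<1/\gamma$, we obtain (\ref{sub}) at index $k+1$ with $v_{k+1}=\xi-h/\gamma+\nabla f(x_{k+1})-\nabla f(x_k)$. By (\ref{xi}) and Cauchy--Schwarz, $\|v_{k+1}\|\le\frac2\gamma\sum_{j=k+1-s}^{k+1}\Delta_j\le\sigma w_{k+1}$.
\end{proof}

The main result is \cite[Thm.~2]{JM}, here with two-sided bounds.

\begin{thm}\label{thmMain}
Suppose that $\delta>0$ and that $\{x_k\}$ has a cluster point $x^*$, as it does when it is bounded. Then $x^*$ is critical, $x_k\to x^*$ and $\Phi(x_k)\to\Phi^*\triangleq\Phi(x^*)$. Let $\theta$ be a KL exponent of $\Psi$ at $z^*\triangleq(x^*,\dots,x^*)$.
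\begin{enumerate}[(a)]
\item If $\theta=1$ then, under the convention (\ref{conv}), $x_k=x^*$ for all large $k$.
\item If $\frac12\le\theta\le1$, then $\Phi(x_k)$ converges linearly to $\Phi^*$.
\item If $0<\theta<\frac12$, then $|\Phi(x_k)-\Phi^*|=O\bigl(k^{\frac1{2\theta-1}}\bigr)$.
\end{enumerate}
In (b) and (c) it is enough that $\theta$ be a KL exponent of $\Phi$ at $x^*$.
\end{thm}

\begin{proof}
{\bf Step 1: the tail controls the function values.}
Since $\delta>0$, we can fix $\beta<\underline\beta$ and $\alpha_i>\overline\alpha_i$ with $\alpha\triangleq\sum_i\alpha_i<\beta$. For large $k$, (\ref{desc}) holds with these constants in place of $\beta_k$ and $\alpha_{k,i}$. Summing it over the indices $k,\dots,N-1$ gives
\[
\Phi(x_N)+\beta(S-w_k^2)\le\Phi(x_k)+\alpha S,\qquad\text{where}\quad
S\triangleq\sum_{j=k-s}^N\Delta_j^2\ \ge\ \frac1{s+2}\sum_{j=k}^{N-1}w_j^2 .
\]
Let $N\to\infty$ along a subsequence with $x_N\to x^*$. By lower semicontinuity,
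\begin{equation}\label{tail}
\Phi^*+\frac{\beta-\alpha}{s+2}\,E_k\le\Phi(x_k)+\beta w_k^2 .
\end{equation}
Hence $\Phi^*$ and $E_k$ are finite, $w_k^2\le E_k\to0$, and $v_k\to0$. Lower semicontinuity and (\ref{sub}) with $u=x^*$ show that $\Phi(x_N)\to\Phi^*$ along the subsequence, so $x^*$ is critical.

At index $j$ and with $u=x_{j+1}$, (\ref{sub}) gives $\Phi(x_j)-\Phi(x_{j+1})\le(\sigma+1/\underline\gamma)w_j^2$. Sum over $j=k,\dots,N-1$ and pass to the same limit. Together with (\ref{tail}) this yields, for large $k$,
\begin{equation}\label{values}
-\beta E_k\le\Phi(x_k)-\Phi^*\le(\sigma+1/\underline\gamma)E_k .
\end{equation}
Thus $\Phi(x_k)\to\Phi^*$. If some $E_k$ is zero, the sequence is eventually constant and every claim holds. So assume that $E_k>0$ for all $k$.

{\bf Step 2: the window controls the tail.}
Let $\tau\le\frac12$ be any KL exponent of $\Phi$ at $x^*$, with constants $c$ and $\eta$. Suppose that $k$ is large and $\|x_k-x^*\|<\eta$. Then
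\[
\Phi(x_k)-\Phi^*\le(c\sigma w_k)^{1/(1-\tau)},
\]
by (\ref{KL}) if the left side is positive and trivially otherwise. Also $w_k^2\le w_k^{1/(1-\tau)}$, because $w_k\le1$ and $\tau\le\frac12$. Inserting both bounds in (\ref{tail}) gives a constant $A>0$, independent of $k$, with
\begin{equation}\label{key}
E_k^{1-\tau}\le Aw_k .
\end{equation}

{\bf Step 3: convergence.}
Recall that $E_k-E_{k+1}=w_k^2$. Whenever (\ref{key}) holds, the concavity of $t^\tau$ gives
\begin{equation}\label{length}
\Delta_{k+1}\le w_k\le AE_k^{\tau-1}(E_k-E_{k+1})\le\frac A\tau\bigl(E_k^\tau-E_{k+1}^\tau\bigr).
\end{equation}
Put $V_k\triangleq\|x_k-x^*\|+\frac A\tau E_k^\tau$. By (\ref{length}), if $k$ is large and $V_k<\eta$, then $V_{k+1}\le V_k$. A subsequence of $V_k$ tends to zero, so $V_k$ is eventually nonincreasing and tends to zero. Therefore $x_k\to x^*$, and (\ref{key}) and (\ref{length}) hold for all $k$ from some index $K$ on.

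{\bf Step 4: decay of the tail.}
Square (\ref{key}). As $t^{2\tau-2}$ is decreasing, for $k>K$ we get
\[
\frac{k-K}{A^2}\le\sum_{j=K}^{k-1}E_j^{2\tau-2}(E_j-E_{j+1})\le\int_{E_k}^{E_K}t^{2\tau-2}\,dt .
\]
The integral equals $\log(E_K/E_k)$ if $\tau=\frac12$, and is at most $E_k^{2\tau-1}/(1-2\tau)$ if $\tau<\frac12$. Hence
\begin{equation}\label{rate}
E_k=O\bigl(e^{-k/A^2}\bigr)\ \text{ if }\tau=\tfrac12,\qquad
E_k=O\bigl(k^{\frac1{2\tau-1}}\bigr)\ \text{ if }\tau<\tfrac12 .
\end{equation}

{\bf Step 5: conclusion.}
We need two facts about $\Psi$, both checked by direct substitution in Lemma \ref{lemPsi} below: its exponent $\theta$ is also an exponent of $\Phi$ at $x^*$, and $\theta>\frac12$ forces every $\overline\alpha_i$ to vanish. Statements (b) and (c) are now (\ref{values}) and (\ref{rate}) with $\tau=\min\{\theta,\frac12\}$.

In (a), the second fact and (\ref{conv}) reduce (\ref{desc}) to $\Phi(x_{k+1})+\beta\Delta_{k+1}^2\le\Phi(x_k)$ for large $k$, so $\Phi(x_k)\ge\Phi^*$. Strict inequality would give $1\le c\|v_k\|$ by (\ref{KL}) with $\theta=1$, whereas $v_k\to0$. So for all large $k$ we have $\Phi(x_k)=\Phi^*$, and hence $\Delta_{k+1}=0$.
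\end{proof}

\section{Rates of the Iterates}
The same estimates contain \cite[Thm.~4]{JM}. Its finite convergence statement is Theorem \ref{thmMain}(a), and the other two are as follows.

\begin{thm}\label{thmIter}
In the setting of Theorem \ref{thmMain}, let $\theta$ be a KL exponent of $\Psi$ at $z^*$ or of $\Phi$ at $x^*$. If $\theta\ge\frac12$, then $x_k$ converges linearly to $x^*$. If $\theta<\frac12$, then $\|x_k-x^*\|=O\bigl(k^{\frac\theta{2\theta-1}}\bigr)$.
\end{thm}

\begin{proof}
We may again assume that all $E_k$ are positive. Take $\tau=\min\{\theta,\frac12\}$. Summing (\ref{length}) gives $\|x_k-x^*\|\le\sum_{j>k}\Delta_j\le\frac A\tau E_k^\tau$ for $k\ge K$. Now apply (\ref{rate}).
\end{proof}

\section{KL Exponents of the Lyapunov Function}
It remains to check the two facts used in Step 5. The analysis in \cite[Sec.~6]{JM} carries an exponent from $\Phi$ to $\Psi$. We need only the opposite direction, which is a restriction to the diagonal.

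\begin{lemma}\label{lemPsi}
Let $x^*$ be critical for $\Phi$, and let $\theta$ be a KL exponent of $\Psi$ at $z^*=(x^*,\dots,x^*)$. Then $\theta$ is a KL exponent of $\Phi$ at $x^*$. If $\theta>\frac12$, then $\overline\alpha_i=0$ for all $i\in I$.
\end{lemma}

\begin{proof}
Let $Q$ be the quadratic term in (\ref{lyap}). Since $Q$ is smooth, $\partial\Psi(u)=\bigl(\partial\Phi(u_0)\times\{0\}\bigr)+\nabla Q(u)$. At $u=(x,\dots,x)$ both $Q$ and $\nabla Q$ vanish, so (\ref{KL}) for $\Psi$ at $u$ is exactly (\ref{KL}) for $\Phi$ at $x$. This proves the first claim.

At $u=(x^*,x^*+h,\dots,x^*+h)$ we have $\Psi(u)-\Psi(z^*)=c_0\|h\|^2$ and $d(0,\partial\Psi(u))\le2\sqrt2\,c_0\|h\|$. If $c_0=\sum_i\overline\alpha_i$ is positive, then (\ref{KL}) gives $\|h\|^{2-2\theta}=O(\|h\|)$ as $h\to0$, and so $\theta\le\frac12$.
\end{proof}

\section{An Example with Vanishing Inertia}\label{secEx}
The following example shows that (\ref{conv}) cannot simply be dropped from Theorem \ref{thmMain}(a). Let $n=s=1$, $f=0$ and $g(x)=\max\{x,0\}$, and choose
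\[
L=\mu=\nu=\tfrac14,\qquad\gamma_k=1,\qquad a_{k,0}=\frac1{k+1},\qquad b_{k,0}=0 .
\]
Then $\beta_k=\frac18$ and $\alpha_{k,0}=2/(k+1)^2$. So $\overline\alpha_0=0$ and $\delta=\frac18$, while (\ref{conv}) fails. The function $\Psi(u_0,u_1)=\max\{u_0,0\}$ has KL exponent $1$ at every point, because its gradient has norm one wherever it exceeds its minimum.

Start from $x_{-1}=x_0=1$. Then $x_1=0$. Since $\prox_g$ is the identity on $(-\infty,0]$, induction gives $x_k-x_{k-1}=-1/k!$ for all $k\ge1$. The iterates converge to $2-e$ and never reach it.

What fails here is the inequality $\Psi(z_{k+1})\le\Psi(z_k)-\delta\Delta_{k+1}^2$, with $z_k=(x_k,\dots,x_{k-s})$, on which \cite{JM} relies. One may assume this inequality for large $k$ in place of (\ref{conv}). Step 5 then applies as before, since $\Psi(z_k)=\Phi(x_k)$ when $\theta=1$. Conversely, an eventually constant sequence satisfies the inequality for large $k$. The argument therefore covers every case in which statement (a) of \cite[Thm.~2]{JM} is true.

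\end{document}
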